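# Optimal Loss-Augmented Inference for Graded Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a retrieval system against a rank-based loss requires repeated calls to loss-augmented inference. For binary relevance, Mohapatra et al. solve this problem in $O(n\log(P+1))$ time, where $n$ is the number of samples and $P$ the number of relevant ones. Relevance judgments, however, often have $K>2$ grades, and their algorithm then does not apply. We give an exact deterministic algorithm for $K$ grades that runs in $O(n\log(P+1)+K^2n)$ time, and in $O(K^2n)$ time on sorted scores. It handles a class of losses that contains graded NDCG and binary average precision (AP). For every fixed $K$ and all class sizes, we prove a matching lower bound for algebraic computation trees.

## 1. Introduction

The structured hinge loss lets a ranker be trained against a measure such as AP or the normalized discounted cumulative gain (NDCG). Each gradient evaluation needs the ranking that maximizes loss plus score. With $P$ positive and $N$ negative samples, Yue et al. [13] and Chakrabarti et al. [4] find this ranking in $O(PN+N\log N)$ time. Mohapatra et al. [9] reduce the cost to $O(N\log P+P\log P+P\log N)$ for the losses they call QS-suitable. They also prove an $\Omega(N\log P)$ bound for comparison-based algorithms.

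Their method places each negative independently in a fixed list of positives. With three or more grades there is no such list. Inserting one negative changes the discounts of all later samples, which can change the best order of the higher grades among themselves.

The methods available for graded NDCG are slower. Le and Smola [8], who allow more general discriminant functions than we do, solve an assignment problem in $O(n^3)$ time. The dynamic program of Song et al. [12] extends to $K$ classes, but then has up to $\Theta(n^K)$ states for fixed $K$. The assignment costs are inner products in the plane, so geometric matching also applies. It takes nearly quadratic time on real inputs [2] and about $n^{3/2}$ time on bounded integers [11]. Almost-linear flow solvers [5] carry an $n^{o(1)}$ overhead and depend on the numerical precision.

We make three contributions. First, we show that for a class of graded losses, inference has an exact relaxation with a discretely concave objective. Second, we show that discarding every other sample changes its solution by only $O(K)$ in each coordinate, and that this error can be removed in $O(K^2n)$ time. This extends the bound of [9] to any fixed number of grades. To our knowledge, no exact $O(n\log n)$ algorithm was known even for three grades. Third, we strengthen the lower bound of [9] to algebraic computation trees and to all class sizes. In particular, the term $P\log P$ is necessary even when there is a single negative.

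We use $L^\natural$-concavity [10], the analysis of steepest ascent by Kolmogorov and Shioura [7], and the general strategy of scaling with proximity [6]. The median recursion in Appendix C.2 is adapted from [9]. For sorted *binary* inputs, matrix searching [1] also gives linear time for AP and NDCG, so the main novelty of our algorithm is the case $K\ge3$.

## 2. Background

### 2.1 The Ranking Framework

**Input.** There are $n$ samples. Sample $x$ has a real score $\phi(x)$ and a grade $g(x)\in\{1,\dots,K\}$, where $K\ge2$. Class $k$ consists of the $n_k$ samples of grade $k$. We call the $N=n_1\ge1$ samples of grade 1 *negative* and the other $P=n-N\ge1$ samples *relevant*. We write $n_{\le k}$ and $n_{>k}$ for sums of class sizes.

**Output.** A ranking $\mathbf R$ is a total order, with $\mathbf R_{x,y}=1$ if $x$ is above $y$ and $\mathbf R_{x,y}=-1$ if it is below. The position of $x$ is $ind(x)$. Its *interleaving rank* $rank(x)$ is one plus the number of samples of other grades above it.

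**Discriminant Function.** Let $\alpha$ be the reciprocal of the number of pairs with different grades. We use the pairwise function
$$F(\mathbf R)=\alpha\!\!\sum_{g(x)>g(y)}\!\!\mathbf R_{x,y}\big(\phi(x)-\phi(y)\big)=\alpha\sum_x\big(n-n_{g(x)}+2-2\,rank(x)\big)\phi(x).\tag{1}$$
For $K=2$ this is the function used in [9, 13].

**Loss-Augmented Inference.** Given a loss $\Delta$, the problem is
$$\max_{\mathbf R}\ \Delta(\mathbf R)+F(\mathbf R).\tag{2}$$
By (1), the interleaving ranks of a maximizer determine a semi-gradient of the hinge loss. Solving (2) therefore means returning these ranks, as in [9]. Arithmetic operations and comparisons have unit cost.

### 2.2 Loss Functions

**AP Loss.** For $K=2$, let $p_1<\dots<p_P$ be the positions of the relevant samples. Then
$$\Delta_{AP}=1-\frac1P\sum_{i=1}^P\frac{i}{p_i}.$$

**NDCG Loss.** Take gains $0=G(1)<\dots<G(K)$ and a positive, decreasing, convex discount $D$. The standard choice is $D(p)=1/\log_2(1+p)$. Then
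$$\Delta_{NDCG}=1-\frac1I\sum_xG(g(x))\,D(ind(x)),$$
where $I$ is the largest possible value of the sum.

## 3. Coarse-to-Fine Optimization

### 3.1 Grade-Suitable Loss Functions

Let $C_k(p)$ count the samples of grade greater than $k$ in the first $p$ positions. We call $\Delta$ *grade-suitable* if there are functions $\psi_1,\dots,\psi_{K-1}$ on pairs of positive integers, each evaluable in constant time, with the following properties.

- **(G1)** $\Delta=\text{const}-\sum_{k=1}^{K-1}\sum_{p=1}^n\sum_{i=1}^{C_k(p)}\psi_k(p,i)$.
- **(G2)** $\psi_k(p+1,i)\le\psi_k(p,i)\le\psi_k(p,i+1)$.
- **(G3)** $\psi_k(p+1,i+1)\le\psi_k(p,i)$ whenever $k\le K-2$.

**Proposition 1.** *$\Delta_{NDCG}$ is grade-suitable for every $K$, and $\Delta_{AP}$ is grade-suitable for $K=2$.*

The proof is in Appendix B. For $K=2$, condition (G3) is vacuous. In the notation of [9] we then have $\psi_1(i+j-1,i)=\delta_j(i)-\delta_j(i+1)$, and the first inequality in (G2) is their condition (C2). The second inequality is an additional requirement. For QS-suitable losses that violate it, the bound $O(n\log(P+1))$ is still supplied by [9].

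### 3.2 Key Observations for Grade-Suitable Losses

The observations in this subsection are proved in Appendix A. Let $s_k(j)$ be $2\alpha$ times the $j$-th largest score in class $k$. We encode a ranking by the numbers $Z_k(p)$ of samples of grade at most $k$ in its first $p$ positions.

More generally, consider integer arrays $Z=(Z_k(p))$ with $0\le k\le K$ and $0\le p\le n$. We call $(k,p)$ a *cell*, $k$ its *level*, and the cells with a given $p$ a *slice*. Put $c_k(p)=Z_k(p)-Z_{k-1}(p)$ and $C_k(p)=Z_K(p)-Z_k(p)$. The array is *feasible* if
$$Z_0(p)=0,\qquad Z_K(p)=p,\qquad 0\le c_k(p)\le n_k,\qquad Z_k(p)\le Z_k(p+1).$$
For feasible arrays define
$$H(Z)=\sum_{p=1}^n\Bigg[\sum_{k=1}^K\sum_{j=1}^{c_k(p)}s_k(j)-\sum_{k=1}^{K-1}\sum_{i=1}^{C_k(p)}\psi_k(p,i)\Bigg],$$
and put $H=-\infty$ for all other arrays.

A feasible array encodes a ranking exactly when, for every $p$, the increment $Z_k(p+1)-Z_k(p)$ is nondecreasing in $k$. We then call the array itself a ranking. Other feasible arrays allow a count $c_k(p)$ to decrease as $p$ grows.

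**Observation 1.** *Some solution of (2) lists each class in descending order of score. On rankings of this kind, $\Delta+F=H+\text{const}$.*

Write $\vee$ and $\wedge$ for entrywise maximum and minimum. Adding an integer to an array adds it to every entry. The next observation says that $H$ is $L^\natural$-concave.

**Observation 2.** *For feasible $Y,W$ and every integer $a\ge0$,*
$$H(Y)+H(W)\le H\big(Y\vee(W-a)\big)+H\big((Y+a)\wedge W\big).\tag{3}$$

A *box* is a set of arrays defined by entrywise bounds. Taking $a=0$ shows that every box containing a feasible array has a least maximizer of $H$. Let $Z^*$ be the least maximizer among all arrays.

To *raise* or *lower* a set of cells means to add or subtract one on that set. The *gain* is the resulting change in $H$. A feasible array is:

- *up-stable* if no raising within one slice has positive gain;
- *down-stable* if every nonempty lowering within one slice has negative gain;
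- *stable* if it is both.

**Observation 3.** *Every stable array is a ranking. In particular, $Z^*$ is a ranking and solves (2).*

From now on, an *instance* consists of sizes $n_k\ge0$, nonincreasing sequences $s_k$, and functions $\psi_k$ satisfying (G2) and (G3). Its *halved instance* is
$$n'_k=\lfloor n_k/2\rfloor,\qquad s'_k(j)=s_k(2j),\qquad \psi'_k(p,i)=\psi_k(2p,2i).$$
This again satisfies (G2) and (G3). Let $n'=\sum_kn'_k$, and let $Z'$ be its least maximizer. Define
$$Y^-_k(p)=2Z'_k\big(\min\{\lfloor p/2\rfloor,n'\}\big),\qquad Y^+_k(p)=2Z'_k\big(\min\{\lceil p/2\rceil,n'\}\big).$$

**Observation 4.** *$Y^+-3K\le Z^*\le Y^-+3K$.*

The error here depends neither on $n$ nor on the scores.

### 3.3 Halve and Refine

Algorithm 1 starts from the lower bound in Observation 4. Two sweeps make this array stable, and hence a ranking. Steepest ascent then closes the remaining gap. Every iterate of the ascent is again a ranking, which lets us compute each step by dynamic programming on a tree.

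**Algorithm 1.** *Computing $Z^*$ from sorted classes.*

1. If $n=0$, return the zero array.
2. Solve the halved instance recursively and form $Y^+$.
3. Set $Z_k(p)=\max\{0,\ p-n_{>k},\ Y_k^+(p)-3K\}$.
4. For $p=1,\dots,n$, replace $Z$ by the least maximizer among arrays $\le Z$ that agree with $Z$ outside slice $p$.
5. For $p=n,\dots,1$, replace $Z$ by the least maximizer among arrays $\ge Z$ that agree with $Z$ outside slice $p$.
6. Repeat $6K$ times: replace $Z$ by the least maximizer in the box $[Z,Z+1]$.
7. Return $Z$.

If $N>P^2$, we do not sort the negatives. We first locate $O(P^2)$ of them whose order matters, and run the algorithm with substitute scores for the rest.

### 3.4 Computational Complexity

**Theorem 1.** *If $\Delta$ is grade-suitable, problem (2) can be solved exactly by a deterministic algorithm in time*
$$O\big(n\log(P+1)+K^2n\big).$$
*If each class is given in sorted order, the time is $O(K^2n)$.*

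**Theorem 2.** *Fix $K$. Let $\Delta$ be the NDCG loss with the standard discount, or let $K=2$ and $\Delta=\Delta_{AP}$. For all class sizes $n_1,\dots,n_K\ge1$, every algebraic computation tree that solves (2) has depth $\Omega(n\log(P+1))$.*

Both theorems are proved in Appendix C. For these losses and fixed $K$, the complexity is therefore $\Theta(n\log(P+1))$. The logarithm is needed only to order the scores. If they are integers of $O(\log n)$ bits, radix sort reduces the total to $O(K^2n)$ operations.

## 4. Discussion

For a fixed number of grades, exact inference for NDCG has the same asymptotic cost as for binary relevance. Our results are theoretical, and we have not measured running times. They do not cover graded versions of AP, which violate (G3), or truncated NDCG, whose discount is not convex. We also do not know whether the factor $K^2$ can be reduced.

# Appendix

Appendix A proves the four observations and the correctness of Algorithm 1. Appendix B proves Proposition 1. Appendix C proves the two theorems.

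We use the following formulas throughout. Let $1\le u\le v<K$, and evaluate all counts at $p$. When feasible, raising levels $u,\dots,v$ in slice $p$ has gain
$$s_u(c_u+1)-s_{v+1}(c_{v+1})+\sum_{k=u}^v\psi_k(p,C_k),\tag{4}$$
and lowering them has gain
$$-s_u(c_u)+s_{v+1}(c_{v+1}+1)-\sum_{k=u}^v\psi_k(p,C_k+1).\tag{5}$$

## A. Justification of Algorithm 1

**Proof of Observation 1.** This is the argument of [13]. The loss depends only on the sequence of grades. Once that sequence is fixed, the coefficients in (1) are nonincreasing along each class, so it is optimal to sort each class.

The $j$-th sample $x$ of a class has $rank(x)=1+ind(x)-j$. Hence
$$F=\text{const}+2\alpha\sum_x(n+1-ind(x))\phi(x).$$
Exactly $n+1-ind(x)$ prefixes contain $x$, which gives the score terms of $H$. The other terms come from (G1). ∎

**Proof of Observation 2.** Both new arrays have the required values at levels $0$ and $K$. Each inner sum of $H$ is a concave function of a difference of two entries, by the order of $s_k$ and by (G2). So is each remaining constraint, viewed as a function with values $0$ and $-\infty$.

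Fix two cells. The two new differences have the same sum as the differences in $Y$ and $W$, and they lie between those differences. Concavity gives (3) term by term. ∎

**Proof of Observation 3.** Let $Z$ be stable. Fix $p$ and put $d_k=Z_k(p+1)-Z_k(p)\ge0$, so that $d_0=0$ and $d_K=1$. Suppose $d$ is not nondecreasing, and let $t=\max_kd_k$. Then there is a maximal interval $[u,v]$ of levels on which $d_k=t$ that has $1\le u\le v<K$. By maximality,
$$c_u(p+1)\ge c_u(p)+1,\qquad c_{v+1}(p+1)\le c_{v+1}(p)-1.$$
Together with $t\ge1$, this makes two moves feasible: raising $[u,v]$ in slice $p$, and lowering $[u,v]$ in slice $p+1$.

Add their gains (4) and (5). The score terms have nonnegative sum by the two displayed inequalities. Each $k\in[u,v]$ contributes
$$\psi_k(p,C_k(p))-\psi_k(p+1,C_k(p)+2-t).$$
If $t\ge2$, this is nonnegative by (G2). If $t=1$, then $d_{v+1}=0$, so $v\le K-2$ and (G3) applies. The total gain is thus nonnegative, which contradicts stability.

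The array $Z^*$ is stable because it is the least maximizer. Every ranking is feasible, so $Z^*$ solves (2) by Observation 1. ∎

**Proof of Observation 4.** We treat two cases together:

- in case (i), $U=Z^*$, $L=Y^-$ and $q(p)=\lfloor p/2\rfloor$;
- in case (ii), $U=Y^+$, $L=Z^*$ and $q(p)=\lceil p/2\rceil$.

Let $\gamma=U-L$, and suppose that $\gamma>3K$ at some cell. By Observation 3, both $Z^*$ and $Z'$ are rankings. So the increments in $p$ of both $U$ and $L$ are nonnegative and nondecreasing in $k$.

*Step 1: a closed set of cells.* Let $A$ consist of the cells reachable from the chosen cell by the following moves from $(k,p)$:

- left to $(k,p-1)$, if $U_k(p-1)=U_k(p)$;
- right to $(k,p+1)$, if $L_k(p+1)=L_k(p)$;
- up or down to $(k\pm1,p)$, if this decreases $\gamma$ by at most one.

Horizontal moves never decrease $\gamma$. A horizontal move allowed at level $k$ is also allowed at level $k-1$. Therefore an up move, followed by horizontal moves and then a down move, can be replaced by horizontal moves at the lower level.

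Every cell of $A$ can thus be reached with all down moves preceding all up moves. Such a path has at most $2K$ vertical moves, so
$$\gamma\ge K+1\ge3\quad\text{on }A.$$

We have $\gamma\le K$ when $p\ge2n'$. Indeed, there $Y^\pm_k(p)=2n'_{\le k}$ and $p-n_{>k}\le Z^*_k(p)\le n_{\le k}$, while $n_l-2n'_l\le1$ for each $l$. For $p<2n'$, we have $\gamma\le1$ when $p=0$ or $k\in\{0,K\}$. So $A$ contains only cells with $0<k<K$ and $0<p<2n'$.

*Step 2: three modifications.* For $e\in\{0,1\}$, put
$$A_e=\{(k,q(p)):(k,p)\in A,\ p\equiv e\bmod2\}.$$
In case (i), lower $Z^*$ on $A$, and raise $Z'$ on $A_0$ and, separately, on $A_1$. In case (ii), raise $Z^*$ on $A$, and lower $Z'$ on $A_0$ and, separately, on $A_1$.

All three modifications preserve monotonicity in $p$. For $Z^*$, this is closure of $A$ under one horizontal move. For $Z'$, equal values in consecutive slices allow two successive horizontal moves, and these preserve the parity of $p$.

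We now check the count constraints and add the three gains. We pair each term in slice $p$ of $Z^*$ with the corresponding term in slice $q(p)$ of the modification on $A_{p\bmod2}$.

*Step 3: score terms.* A count of class $k$ changes only if exactly one of $(k-1,p)$ and $(k,p)$ lies in $A$. By closure, $\gamma$ is then larger by at least two at the cell in $A$.

It follows that the counts of class $k$ in $U$ and $L$ are numbers $c_+\ge c_-+2$, in some order. The solution with count $c_+$ loses a sample, and the other gains one. The lost score is $s_k(c_+)$. The gained score is $s_k(c_-+1)$ for $Z^*$ and $s_k(c_-+2)$ for $Z'$. Since $c_-+2\le c_+\le n_k$, both changes respect the count constraints, and their total gain is nonnegative.

*Step 4: loss terms.* Let $(k,p)\in A$, and write $q=q(p)$. In case (i) the contribution is
$$\psi_k\big(2q,\,2q-Y_k^-(p)\big)-\psi_k\big(p,\,p-Z_k^*(p)+1\big).$$
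It is nonnegative by (G2), because $p-1\le2q\le p$ and $\gamma\ge2$. In case (ii) the contribution is
$$\psi_k\big(p,\,p-Z^*_k(p)\big)-\psi_k\big(2q,\,2q-Y^+_k(p)+2\big).$$
It is nonnegative by (G2), because $p\le2q\le p+1$ and $\gamma\ge3$.

The three gains therefore have nonnegative sum. But none is positive, and at least one comes from a nonempty lowering of a least maximizer, so it is negative. This is a contradiction. ∎

The next lemma is the standard tool for analyzing steepest ascent; compare [7].

**Lemma 1.** *Let $Y$ be the least maximizer in a box $B$, and let $a\ge0$ be an integer.*

*(a) If $Y\wedge Z^*\in B$, then $Y\le Z^*$.*

*(b) If $Y\vee(Z^*-a)\in B$, then $Y\ge Z^*-a$.*

*Proof.* For (a), inequality (3) and the optimality of $Z^*$ give $H(Y\wedge Z^*)\ge H(Y)$. Since $Y$ is least, $Y\wedge Z^*=Y$. For (b), inequality (3) and the optimality of $Y$ give $H((Y+a)\wedge Z^*)\ge H(Z^*)$. Since $Z^*$ is least, $Y+a\ge Z^*$. ∎

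**Lemma 2.** *Let $Z$ be feasible, and let $Y$ be the least maximizer in a box with lower corner $Z$.*

*(a) If $Z$ is down-stable, so is $Y$.*

*(b) If the box is $[Z,Z+1]$ and $Z$ is up-stable, so is $Y$.*

*Proof.* Let $X$ be a nonempty set of cells in one slice, and let $1_X$ be its indicator.

(a) Suppose $W=Y-1_X$ is feasible. Let $X'$ be the part of $X$ on which $Y=Z$. Then $W\wedge Z=Z-1_{X'}$, so $H(W\wedge Z)\le H(Z)$, strictly if $X'\ne\emptyset$. The array $W\vee Z$ lies in the box and below $Y$, so $H(W\vee Z)\le H(Y)$, strictly if $X'\ne X$. Inequality (3) with $a=0$ now gives $H(W)<H(Y)$.

(b) Write $Y=Z+1_A$, and suppose $Y+1_X$ is feasible. Inequality (3) with $a=1$ gives
$$H(Z)+H(Y+1_X)\le H(Z+1_{A\cap X})+H(Z+1_{A\cup X})\le H(Z)+H(Y).\qquad∎$$

**Proposition 2.** *Algorithm 1 returns $Z^*$. From line 3 on, $Z^*-6K\le Z\le Z^*$. Throughout line 6, $Z$ is a ranking.*

*Proof.* We use induction on $n$. Each of the three arrays in line 3 is nondecreasing in $p$ and has its differences between levels $k-1$ and $k$ in $[0,n_k]$. Their maximum inherits both properties. It equals $0$ at level $0$ and $p$ at level $K$, so it is feasible. Observation 4 and $Y^-\le Y^+$ give $Z^*-6K\le Z\le Z^*$. Line 4 preserves these bounds by Lemma 1(b), and line 5 preserves them by Lemma 1(a).

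The gain of a lowering in slice $p$, including its feasibility, depends only on slices $p-1$ and $p$. Hence $Z$ is down-stable after line 4. Likewise, the gain of a raising depends only on slices $p$ and $p+1$, so $Z$ is up-stable after line 5. By Lemma 2(a), it is still down-stable. Lemma 2 then keeps $Z$ stable throughout line 6, so it is a ranking by Observation 3.

Finally, suppose $Z^*-a\le Z\le Z^*$ with $a\ge1$, and let $Y$ be the next iterate of line 6. Both $Y\wedge Z^*$ and $Y\vee(Z^*-a+1)$ lie in $[Z,Z+1]$. Lemma 1 gives $Z^*-(a-1)\le Y\le Z^*$. After $6K$ iterations, $Z=Z^*$. ∎

## B. Properties of $\Delta_{AP}$ and $\Delta_{NDCG}$

**Proof of Proposition 1.** For NDCG, substitute
$$G(l)=\sum_{k<l}\big(G(k+1)-G(k)\big),\qquad D(r)=D(n+1)+\sum_{p=r}^n\big(D(p)-D(p+1)\big).$$
This gives (G1) with
$$\psi_k(p,i)=\frac{(G(k+1)-G(k))\,(D(p)-D(p+1))}{I}.$$
The function does not depend on $i$, and it is nonincreasing in $p$ because $D$ is convex. So (G2) and (G3) hold.

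For AP, substitute $\frac1r=\frac1{n+1}+\sum_{p=r}^n\frac1{p(p+1)}$. This gives (G1) with $\psi_1(p,i)=\frac{i}{Pp(p+1)}$, which satisfies (G2). ∎

## C. Computational Complexity

### C.1 Sorted Scores

**Proposition 3.** *Algorithm 1 can be implemented in $O(K^2n)$ time.*

*Proof.* Since $n'\le n/2$, it suffices to bound the work outside the recursive call. At recursion depth $h$, a value of $\psi_k$ is one evaluation of the original function at $(2^hp,2^hi)$. We tabulate the sums $S_k(c)=\sum_{j\le c}s_k(j)$, with value $-\infty$ outside $[0,n_k]$.

*Lines 4 and 5.* By Proposition 2, an update changes each entry by at most $6K$. Together with the box and the neighboring slices, this confines the new value at level $k$ to a known interval $I_k\subseteq[0,p]$ of length $O(K)$. Here $I_0=\{0\}$ and $I_K=\{p\}$. Starting from $m_0(0)=0$, compute
$$m_k(z)=-\sum_{i=1}^{p-z}\psi_k(p,i)+\max_{z'\in I_{k-1}}\big[m_{k-1}(z')+S_k(z-z')\big],\qquad z\in I_k.$$
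The first sum is empty for $k=K$. For other $k$ it is needed only up to an additive constant, so it costs $O(K)$ evaluations.

All these sequences are concave. The maximum is a $(\max,+)$-convolution of two concave sequences of length $O(K)$, which is computed by merging their increments. Backtracking with the smallest optimal $z'$ gives the least maximizer. The cost is $O(K^2)$ per slice.

*Line 6.* A *block* of level $k$ is a maximal interval of positions on which $Z_k$ is constant. Since $Z$ is a ranking, each block of level $k\ge1$ lies inside one block of level $k-1$. The blocks thus form a tree. Its root is $[0,n]$, and its leaves are the singletons at level $K$. The count $c_k$ is constant on each block of level $k$.

Raising a set $A$ is feasible exactly when $A$ avoids levels $0$ and $K$, meets every block in a suffix, and respects the count constraints. We enforce the last condition by setting $s_k(0)=+\infty$ and $s_k(n_k+1)=-\infty$, with $0\cdot\infty=0$. We also set $\psi_k(p,0)=0$, a value that no feasible raising uses.

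Consider a block $b=[\ell,r]$ of level $k\ge1$ with count $c$. Let its raised suffix start at $\tau\in[\ell,r+1]$. Let its parent's suffix start at $\sigma$, and let $\bar\sigma$ be $\sigma$ clipped to $[\ell,r+1]$. Define
$$M_b(\tau)=\sum_{p=\tau}^r\psi_k(p,C_k(p))+\sum_{d\text{ child of }b}E_d(\tau),$$
$$E_b(\sigma)=\max_\tau\Big\{M_b(\tau)+(\bar\sigma-\tau)_+\,s_k(c+1)-(\tau-\bar\sigma)_+\,s_k(c)\Big\}.$$
At a leaf we set instead $M_b(r+1)=0$ and $M_b(\ell)=-\infty$. At the root the suffix is empty.

The last two terms of $E_b$ account for positions at which only the block, or only its parent, is raised. So $E_b(\sigma)$ is the best gain from the subtree of $b$, given the parent's choice.

Two scans with running maxima compute $E_b$ on $[\ell,r+1]$ from $M_b$ in $O(|b|)$ time. For each $\tau$, all children but at most one contribute an endpoint value of $E_d$. Prefix and suffix sums over the children therefore compute $M_b$ in $O(|b|)$ time. Backtracking with the largest optimal $\tau$ gives the least maximizer. One iteration costs $O(Kn)$, and there are $6K$ iterations. ∎

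### C.2 Unsorted Scores

Write $t_j=s_1(j)$. Let $y$ be the $m$-th sample of a class $l\ge2$. Put
$$s_y=s_l(m),\qquad w_y(p)=\sum_{k<l}\psi_k(p,m),\qquad J_y=\#\{j\le N:\ t_j+w_y(j)>s_y\}.$$
The sequence $t_j+w_y(j)$ is nonincreasing, so the counted indices form an initial segment. Let $J(y)$ be the number of negatives above $y$ in a given ranking.

**Lemma 3.** *In the ranking $Z^*$, we have $J_y-P<J(y)\le J_y$.*

*Proof.* Write $J=J(y)$. The first inequality is clear if $J+P>N$. Otherwise, let negative number $J+1$ have position $p+1$. Then $p\le J+P$, and $C_k(p)\ge c_l(p)\ge m$ for $k<l$. Every level $k\ge1$ increases from $p$ to $p+1$, so raising levels $1,\dots,l-1$ in slice $p$ is feasible.

By (4) and (G2), its gain is at least $t_{J+1}-s_y+w_y(J+P)$. The gain is not positive, so $t_{J+P}+w_y(J+P)\le s_y$. Hence $J_y<J+P$.

The second inequality is clear if $J=0$. Otherwise, let negative number $J$ have position $p\ge J$. Then $c_l(p)<m$, and lowering levels $1,\dots,l-1$ in slice $p$ is feasible. We claim that
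$$\psi_k(p,C_k(p)+1)\le\psi_k(J,m)\qquad\text{for }k<l.$$
If $C_k(p)<m$, this follows from (G2). Otherwise $k\le K-2$, because $k=K-1$ would force $C_k(p)=c_l(p)<m$. Then (G3) bounds the left side by $\psi_k(p-C_k(p)-1+m,\,m)$. Since $p-C_k(p)\ge J$, the claim follows from (G2).

By (5), the gain is at least $s_y-t_J-w_y(J)$. The gain is negative, so $J\le J_y$. ∎

**Proof of Theorem 1.** The sorted case follows from Observation 3 and Propositions 2 and 3. If $N\le P^2$, sorting every class costs $O(n\log(P+1))$. Suppose then that $N>P^2$, and sort only the relevant classes.

Compute all $J_y$ by $P$ simultaneous binary searches. Select the median of the current subarray of negatives in linear time and partition around it. Send each search to the appropriate half, and recurse only into halves that receive a search.

At depth $h$ there are at most $\min\{2^h,P\}$ active subarrays, each of size at most $N/2^h$. Selection and partitioning therefore cost $O(N\log(P+1))$ in total. Evaluating the functions $w_y$ costs $O(KP\log N)=O(KN)$.

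Now let
$$\mathcal J=\{N\}\cup\bigcup_y\{j\in[1,N]:\ J_y-P<j\le J_y+1\}.$$
This set has $O(P^2)$ elements. The same recursion finds $t_j$ for all $j\in\mathcal J$ in $O(N\log(P+1))$ time. It also partitions the other negatives into the gaps between these order statistics.

Define $\tilde t_j=t_{j'}$, where $j'$ is the least element of $\mathcal J$ with $j'\ge j$. Run Algorithm 1 with the sorted sequence $\tilde t$ in place of $t$. The two sequences agree at $J_y$ and $J_y+1$ whenever these indices exist, so each $J_y$ is unchanged. By Lemma 3, the least maximizers of both instances have $J(y)\in(J_y-P,J_y]$ for every $y$.

Put $e(J)=\sum_{j\le J}(t_j-\tilde t_j)$. On any ranking, the two objectives differ by
$$\sum_{p=1}^ne(c_1(p))=\sum_{j=1}^Ne(j)+\sum_ye(J(y)).$$
The function $e$ is constant on each window $(J_y-P,J_y]\cap[0,N]$. So the difference is the same for both maximizers, and the computed ranking is optimal for the original instance.

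In this ranking, each relevant sample is inserted between negatives whose indices lie in $\mathcal J$, or at an end of the list of negatives. All negatives in one gap of $\mathcal J$ therefore have the same interleaving rank, and the output can be written down without sorting them. ∎

### C.3 Lower Bound on Complexity

We use Ben-Or's theorem [3]: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $\beta$ connected components has depth at least $c_1\log\beta-c_2m$, for absolute constants $c_1,c_2>0$.

**Proof of Theorem 2.** The first step is the counting argument of [9]. If the scores are far enough apart, every maximizer orders samples of different grades by score. Each negative can be placed in any of the $P+1$ gaps between relevant scores. This gives $(P+1)^N$ different outputs, so the depth is $\Omega(N\log(P+1))$. The theorem follows when $P$ is bounded. It remains to prove a bound of $\Omega(P\log P)$ for large $P$.

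Let $l\ge2$ be a largest relevant class, of size $m\ge P/(K-1)$. Define
$$v_h=\sum_{k<l}\psi_k(P+1-h,\,P+1-h),\qquad h=1,\dots,m.$$
By the formulas in Appendix B, $v_1<\dots<v_m$ for both losses. Consider vectors $u\in\mathbb R^m$ with
$$\sum_h u_h=\sum_h v_h,\qquad \sum_h u_h^2=\sum_h v_h^2.\tag{6}$$

Give class $l$ the scaled scores $u$, and give one negative $x_0$ the score $0$. Give all other relevant samples the score $\Lambda$ and all other negatives the score $-\Lambda$. The set defined by (6) is bounded. So for a large constant $\Lambda$, every optimal sequence of grades puts the samples of score $\Lambda$ first and those of score $-\Lambda$ last. The only choice that depends on $u$ is the place of $x_0$ within class $l$.

Let $u_{[1]}\le\dots\le u_{[m]}$ be the sorted entries of $u$. By (4), moving $x_0$ from below class $l$ to above its lowest $r$ samples has gain $\sum_{h\le r}(v_h-u_{[h]})$.

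The largest gain over $0\le r\le m$ is zero exactly when $u$ is majorized by $v$. Equivalently, $u$ is a convex combination of permutations of $v$. By (6) and strict convexity of the squared norm, this happens exactly when $u$ is a permutation of $v$.

A solution of (2) identifies the samples of class $l$ below $x_0$, so it yields the largest gain in $O(m)$ further operations. Testing (6) also takes $O(m)$ operations. A tree of depth $T$ for (2) thus gives a tree of depth $T+O(m)$ that recognizes a set of $m!$ isolated points. Ben-Or's theorem gives $T=\Omega(m\log m)=\Omega(P\log P)$. ∎
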